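# Short Proofs of Large Sample Results for Varying Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

Varying kernel estimates smooth positive data with an inverse Gamma kernel. Koul and Song (2013) stated five theorems on their bias, variance, asymptotic normality and uniform almost sure convergence. This paper derives that theory from three exact identities for the kernel. We keep their smoothness and moment conditions, and work where the design density is positive (and, for asymptotic normality, the error variance too). The bias follows from one integration by parts. The uniform rates follow from Jensen's inequality, with no grid and no empirical process theory. Four of the five original statements are false in their printed generality. We prove corrected versions, which give the printed conclusions for exactly those smoothing sequences for which they hold throughout the model.

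**Keywords:** Varying Kernel Regression; Inverse Gamma Distribution; Mixture Representation; Almost Sure Convergence; Central Limit Theorem.

**AMS Subject Classification:** 62G08; 62G20

## 1. Introduction

This paper gives short, self-contained proofs of the asymptotic normality and uniform almost sure convergence of varying kernel estimates of a density and a regression function on $(0,\infty)$.

Asymmetric kernels keep the smoothing weights inside the support of the data. Chen (2000) introduced Gamma kernels for this purpose. Consistency and limit theory for estimates of this kind are studied in Bouezmarni and Scaillet (2005), Shi and Song (2016) and Funke and Hirukawa (2025). Mnatsakanov and Sarkisian (2012) (M-S) proposed the kernel used here. Koul and Song (2013) (K-S) carried it over to regression and developed its large sample theory. The mean of the M-S density estimate is the Gamma operator of Lupaş and Müller (1967), whose asymptotic expansion is well known; see Abel and Ivan (2003).

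The proofs in K-S have two long parts. One is an expansion of inverse Gamma integrals, in which three ranges of integration are estimated separately. The other is the uniform bound, which needs a fine grid, estimates for the derivative of the kernel, a three-part decomposition of the errors and Bernstein's inequality. This is the usual route for kernel estimates; see Hansen (2008). The main alternative uses empirical process theory. Einmahl and Mason (2005) combine entropy bounds with Talagrand's inequality, which for fixed kernels also gives uniformity in the bandwidth. Portier (2026) treats density estimates through a deviation inequality for VC-subgraph classes.

We replace both long parts. First, an integration by parts gives an exact formula for the bias. Secondly, the kernel with parameter $\alpha$ is a mixture of kernels with parameter $\alpha+1$. Jensen's inequality then bounds the exponential of the supremum by a single integral, whose mean is estimated directly. Apart from elementary inequalities, the five theorems need only Stirling's formula, Lyapunov's central limit theorem, the strong law and the Borel-Cantelli lemma.

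The individual devices are not new. The integration by parts is the Stein identity of a Pearson density (Diaconis and Zabell 1991). Controlling a supremum by a mixture, and using $1+u+cu^2$ in place of $e^u$, are ideas from the PAC-Bayesian method of Catoni (2012) and Catoni and Giulini (2017). The extra $p$-th power term used for large errors goes back to Fuk and Nagaev (1971). Our contribution is to observe that exact identities make these devices apply directly to the M-S estimates.

Theorems 3.1–3.5 below are numbered as in the June 2013 manuscript of K-S. Theorem 3.1 is proved as stated there. The other four cannot be, and require the following changes.

1. The explicit centering in Theorems 3.2 and 3.3 needs $n=O(\alpha_n^{5/2})$, where $\alpha_n$ is the smoothing parameter. Centering at the mean, or the conditional mean, does not.
2. The little-$o$ term in Theorems 3.4 and 3.5 must be a big-$O$ term. Theorem 3.5 also needs a term that depends on the order of the error moment.
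3. Theorem 3.3 needs the moment condition (A4) below, and Theorem 3.5 needs a positive design density. K-S use both in their proofs but omit them from these statements.

Section 4 shows that none of these changes can be dispensed with.

## 2. M-S Kernel Regression Estimation

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X>0$ has density $f$ and
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad \sigma^2(t)=E(\varepsilon^2|X=t).$$
The M-S kernel is
$$K_\alpha(x,t)=\frac{(\alpha x)^{\alpha+1}}{\Gamma(\alpha+1)}\,t^{-\alpha-2}e^{-\alpha x/t},\qquad x,t>0 .$$
We abbreviate $\alpha_n$ to $\alpha$. For a function $Z$ of $(X,Y)$, with sample values $Z_i$, put
$$S_n^Z(x)=\frac1n\sum_{i=1}^nK_\alpha(x,X_i)Z_i .$$
The density and regression estimates are $\hat f_n=S_n^1$ and $\hat m_n=S_n^Y/S_n^1$.

Let $T=T_{\alpha,x}$ have density $K_\alpha(x,\cdot)$. It is inverse Gamma with shape $\alpha+1$ and scale $\alpha x$, so
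$$ET=x,\qquad E(T-x)^2=\frac{x^2}{\alpha-1}. \tag{2.1}$$

The first of the three identities is obtained by differentiating $t^{-\alpha}e^{-\alpha x/t}$:
$$\frac{\partial}{\partial t}\big\{t^2K_\alpha(x,t)\big\}=\alpha(x-t)K_\alpha(x,t). \tag{2.2}$$

The second is a regrouping of factors:
$$K_\alpha(x,t)=\kappa_\alpha\,\frac{x}{t^2}\,\rho\Big(\frac xt\Big)^{\alpha},\qquad \rho(u)=ue^{1-u},\qquad \kappa_\alpha=\frac{\alpha^{\alpha+1}e^{-\alpha}}{\Gamma(\alpha+1)} . \tag{2.3}$$
The function $\rho$ increases strictly to $\rho(1)=1$ and then decreases strictly. Stirling's formula gives $\kappa_\alpha\sim\sqrt{\alpha/(2\pi)}$.

For the third, let $x_\alpha=\alpha x/(\alpha+1)$, and let $\pi_x(y)=(\alpha+1)x_\alpha^{\alpha+1}y^{-\alpha-2}$ be the Pareto density on $y>x_\alpha$. Then
$$K_\alpha(x,t)=\int_{x_\alpha}^\infty K_{\alpha+1}(y,t)\,\pi_x(y)\,dy,\qquad \pi_x(y)\le \frac{\alpha x}{y^{2}} . \tag{2.4}$$
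Indeed, the powers of $y$ cancel, and the integral equals
$$\frac{(\alpha x)^{\alpha+1}}{\Gamma(\alpha+1)}\,t^{-\alpha-2}\int_{x_\alpha}^\infty\frac{\alpha+1}{t}\,e^{-(\alpha+1)y/t}\,dy=K_\alpha(x,t).$$
This is a case of the classical factorization of a Gamma variable into independent Beta and Gamma variables.

Section 3 states the theorems, Section 4 compares them with the printed statements of K-S, and Section 5 contains the proofs. Throughout, $I=[a_1,a_2]\subset(0,\infty)$ and $\|g\|_I=\sup_{x\in I}|g(x)|$. The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is large enough that $\alpha\ge3$.

## 3. Large Sample Results

Let $\mathcal C$ be the class of functions on $(0,\infty)$ with a bounded continuous second derivative. We use the assumptions of K-S, writing $p$ for their $2+\delta$.

**(A1)** $f\in\mathcal C$.

**(A2)** $fm\in\mathcal C$.

**(A3)** $\sigma^2\in\mathcal C$.

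**(A4)** For some $p>2$, the function $t\mapsto E(|\varepsilon|^p\,|\,X=t)$ belongs to $\mathcal C$.

**(A5)** $\alpha_n\to\infty$ and $\sqrt{\alpha_n}/n\to0$.

### 3.1. Bias and Variance

Write $\mathbf X=(X_1,\dots,X_n)$ and
$$b(x)=x^2\Big[\frac{m'(x)f'(x)}{f(x)}+\frac{m''(x)}2\Big],\qquad v(x)=\frac{\sigma^2(x)}{2xf(x)\sqrt\pi}.$$

**Theorem 3.1.** *Assume (A1)–(A3), (A5) and $f(x)>0$. Then*
$$E(\hat m_n(x)|\mathbf X)-m(x)=\frac{b(x)}{\alpha_n}+o_p\Big(\frac1{\alpha_n}\Big)+O_p\Big(\frac1{\sqrt{n\sqrt{\alpha_n}}}\Big), \tag{3.1}$$
$$\operatorname{Var}(\hat m_n(x)|\mathbf X)=\frac{v(x)\sqrt{\alpha_n}}{n}+o_p\Big(\frac{\sqrt{\alpha_n}}n\Big). \tag{3.2}$$

The square of the last term in (3.1) is $o_p(\sqrt{\alpha_n}/n)$. Hence the conditional mean squared error is
$$\frac{b^2(x)}{\alpha_n^2}+\frac{v(x)\sqrt{\alpha_n}}n+o_p\Big(\frac1{\alpha_n^{2}}+\frac{\sqrt{\alpha_n}}n\Big).$$

### 3.2. Asymptotic Normality

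**Theorem 3.2.** *Assume (A1), (A5) and $f(x)>0$. Then*
$$\Big(\frac{f(x)\sqrt{\alpha_n}}{2xn\sqrt\pi}\Big)^{-1/2}\big[\hat f_n(x)-E\hat f_n(x)\big]\to_dN(0,1).$$
*If also $n=O(\alpha_n^{5/2})$, then*
$$\Big(\frac{f(x)\sqrt{\alpha_n}}{2xn\sqrt\pi}\Big)^{-1/2}\Big[\hat f_n(x)-f(x)-\frac{x^2f''(x)}{2(\alpha_n-1)}\Big]\to_dN(0,1). \tag{3.3}$$

**Theorem 3.3.** *Assume (A1)–(A5), $f(x)>0$ and $\sigma^2(x)>0$. Then*
$$\Big(\frac{v(x)\sqrt{\alpha_n}}{n}\Big)^{-1/2}\big[\hat m_n(x)-E(\hat m_n(x)|\mathbf X)\big]\to_dN(0,1).$$
*If also $n=O(\alpha_n^{5/2})$, then*
$$\Big(\frac{v(x)\sqrt{\alpha_n}}{n}\Big)^{-1/2}\Big[\hat m_n(x)-m(x)-\frac{b(x)}{\alpha_n-1}\Big]\to_dN(0,1). \tag{3.4}$$

The condition $\sigma^2(x)>0$ is needed for the normalization to be defined. The condition $n=O(\alpha_n^{5/2})$ covers the mean-square optimal order $\alpha_n\asymp n^{2/5}$ and all undersmoothing.

### 3.3. Almost Sure Uniform Convergence

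Put
$$r_n=\frac{\alpha_n^{1/4}\sqrt{\log n}}{\sqrt n},\qquad q_n=\frac{\sqrt{\alpha_n}}{n^{1-1/p}} .$$
The K-S condition $\alpha_n^{1/2}\log n/n\to0$ is the same as $r_n\to0$.

**Theorem 3.4.** *Assume (A1), (A5) and $r_n\to0$. Then*
$$\|\hat f_n-f\|_I=O(\alpha_n^{-1}+r_n)\quad a.s.$$

**Theorem 3.5.** *Assume (A1)–(A5), $r_n\to0$ and $f>0$ on $I$. Then*
$$\|\hat m_n-m\|_I=O(\alpha_n^{-1}+r_n+q_n)\quad a.s.$$

The term $q_n$ accounts for the largest single error. It is absorbed by $r_n$ when $\sqrt{\alpha_n}=O(n^{1-2/p}\log n)$. In particular, if $p\ge5/2$ and $\alpha_n\asymp(n/\log n)^{2/5}$, the rate is $(\log n/n)^{2/5}$.

## 4. Range of Smoothing Parameters

K-S state (3.3) and (3.4) for every sequence satisfying (A5). When also $r_n\to0$, they state
$$\|\hat f_n-f\|_I=O(\alpha_n^{-1})+o(r_n)\quad a.s., \tag{4.1}$$
$$\|\hat m_n-m\|_I=O(\alpha_n^{-1})+o(r_n)\quad a.s. \tag{4.2}$$
The next result determines when these conclusions are valid. Its "if" parts are immediate from Section 3, so the theorems there lose no valid smoothing sequence. It is not used in proving them.

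**Proposition 4.1.** *Fix $x>0$, $p>2$, an interval $I$ with $a_1<a_2$, and a sequence $\alpha_n$ satisfying (A5). In (ii) and (iii), assume also $r_n\to0$.*

*(i) The limit (3.3) holds for all densities with (A1) and $f(x)>0$ if and only if $n=O(\alpha_n^{5/2})$. The same condition is necessary and sufficient for (3.4) to hold in all models with (A1)–(A4) and $f(x)\sigma^2(x)>0$.*

*(ii) The bound (4.1) holds for all densities with (A1) if and only if $r_n=O(\alpha_n^{-1})$.*

*(iii) The bound (4.2) holds in all models with (A1)–(A4) and $f>0$ on $I$ if and only if $r_n+q_n=O(\alpha_n^{-1})$.*

For example, (4.1) and (4.2) fail for $\alpha_n=n^{2/5}$. This agrees with the sharp rates known for fixed kernels (Giné and Guillou 2002).

**Remark.** Neither of the two added hypotheses can simply be deleted. If $f=0$ on $I$, then $m$ can be changed on $I$ without changing $fm$ or the law of the data. So Theorem 3.5 fails without positivity.

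For (A4) in Theorem 3.3, take $f(t)=e^{-t}$, $m=0$, $\alpha_n=n$ and $d(t)=\min\{1,(t-x)^2\}$. Given $X=t\ne x$, let $\varepsilon=\pm1/d(t)$ with probability $d^2(t)/2$ each, and let $\varepsilon=0$ otherwise. Then (A1)–(A3) and (A5) hold with $\sigma^2\equiv1$. But $E|S_n^\varepsilon(x)|\le E(T-x)^2=O(1/n)$, while $\hat f_n(x)\to_pf(x)$. So the left side of (3.4) tends to $0$ in probability.

## 5. Proofs of Main Results

Every $l\in\mathcal C$ satisfies $|l(t)|\le C(1+t)^2$. Under (A1), $f$ is bounded, because Taylor's formula gives $1\ge\int_{t-1}^{t+1}f\ge2f(t)-\|f''\|_\infty/3$ for $t>1$.

Put $w_x(t)=xt^{-2}\rho(x/t)^2=e^2x^3t^{-4}e^{-2x/t}$. This is at most $C/x$ for all $x,t>0$, and at most $C(1+t)^{-4}$ for $x\in I$. Since $K_\alpha(x,t)=\kappa_\alpha w_x(t)\rho(x/t)^{\alpha-2}$ by (2.3),
$$K_\alpha(x,t)\le\frac{C\sqrt\alpha}{x}\quad(x>0),\qquad K_\alpha(x,t)\le\frac{C\sqrt\alpha\,\rho(x/t)^{\alpha-2}}{(1+t)^4}\quad(x\in I). \tag{5.1}$$
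Here and in the next lemma, $I$ may be a single point.

**Lemma 5.1.** *Let $\alpha=\alpha_n\to\infty$ and $x>0$.*

*(a) If $l\in\mathcal C$, then*
$$|El(T)-l(x)|\le \frac{x^2\|l''\|_\infty}{2(\alpha-1)},\qquad \alpha\{El(T)-l(x)\}\to \frac{x^2l''(x)}2 .$$

*(b) If $g$ is continuous and $|g(t)|\le C(1+t)^4$, then*
$$\alpha^{-1/2}\int_0^\infty K_\alpha^2(x,t)g(t)\,dt\to \frac{g(x)}{2x\sqrt\pi}.$$

*(c) Let $J$ be an interval containing $I$ in its interior, and let $E\{|Z|(1+X)^{-4}\}<\infty$. Replacing $Z$ by $Z1\{X\in J\}$ changes $S_n^Z$ and $ES_n^Z$ by $O(\alpha^{-2})$, uniformly on $I$, almost surely.*

**Proof.** (a) Write $l(t)-l(x)=(t-x)\phi(t)$, where $\phi(t)=\int_0^1l'(x+s(t-x))\,ds$. Then $\phi'$ is continuous, $|\phi'|\le\|l''\|_\infty/2$ and $\phi'(x)=l''(x)/2$. Since $t^2K_\alpha(x,t)\phi(t)$ vanishes at $0$ and $\infty$, integration by parts with (2.2) gives
$$\alpha\{El(T)-l(x)\}=E\{T^2\phi'(T)\}.$$
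The bound follows from $ET^2=\alpha x^2/(\alpha-1)$. The limit follows because $T\to x$ in $L^2$ and $\phi'$ is bounded and continuous.

(b) By (2.3),
$$K_\alpha^2(x,t)=\frac{\kappa_\alpha^2}{\kappa_{2\alpha-2}}\,w_x(t)K_{2\alpha-2}(x,t),\qquad \frac{\kappa_\alpha^2}{\kappa_{2\alpha-2}}\sim\frac{\sqrt\alpha}{2\sqrt\pi}.$$
The function $w_xg$ is bounded and continuous, so $E(w_xg)(T_{2\alpha-2,x})\to w_x(x)g(x)=g(x)/x$.

(c) For $x\in I$ and $t\notin J$, the ratio $x/t$ stays away from $1$, so $\rho(x/t)\le\rho_0<1$. By (5.1), $K_\alpha(x,t)\le C\alpha^{-2}(1+t)^{-4}$ for such $x,t$. The change in $S_n^Z$ is therefore at most $C\alpha^{-2}n^{-1}\sum_i|Z_i|(1+X_i)^{-4}$. Apply the strong law for $S_n^Z$, and take expectations for $ES_n^Z$. $\square$

Under (A1)–(A3) we have $\int(|fm|+f\sigma)(1+t)^{-4}dt<\infty$. So part (c) applies to $Z=Y$ and to $Z=m(X)-m(x)$.

**Lemma 5.2.** *Assume that $f$ is bounded, that (A5) holds and that $r_n\to0$. Then $\|S_n^1-ES_n^1\|_I=O(r_n)$ a.s. If $E(|Z|^p|X)\le C$, where $p>2$, then*
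$$\|S_n^Z-ES_n^Z\|_I=O(\alpha^{-1}+r_n+q_n)\quad a.s.$$

**Proof.** We begin with the second claim. By (5.1), there is a constant $C_0$ with $K_{\alpha+1}(y,t)\le C_0\sqrt\alpha$ for all $y\ge a_1/2$ and $t>0$. For such $y$, put
$$u_i(y)=\frac\lambda nK_{\alpha+1}(y,X_i)Z_i,\qquad \lambda=\min\Big\{\frac{\log n}{r_n},\ \frac{\log\alpha}{4C_0q_n}\Big\}.$$
Since $K_{\alpha+1}(y,\cdot)$ is a density, $E|u_1(y)|^k\le C(\lambda/n)^k\alpha^{(k-1)/2}$ for $k=2,p$. Hence, uniformly in $y$,
$$nE\big\{u_1^2+\alpha^{1/4}|u_1|^p\big\}\le \frac{C(\lambda r_n)^2}{\log n}+\frac{C(\lambda q_n)^p}{\alpha^{1/4}}\le C\log n. \tag{5.2}$$

We have $\sum_iP(|Z_i|^p>i)\le E|Z|^p<\infty$. So almost surely $\max_{i\le n}|Z_i|\le n^{1/p}$ for all large $n$. For such $n$, and all $i\le n$ and $y\ge a_1/2$, we get $u_i(y)\le C_0\lambda q_n\le\frac14\log\alpha$. In this range,
$$e^u\le h(u):=1+u+u^2+\alpha^{1/4}|u|^p .$$
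Indeed, $e^u\le1+u+u^2$ for $u\le1$, and $e^u\le\alpha^{1/4}|u|^p$ for $1<u\le\frac14\log\alpha$.

For the same $n$, (2.4) and Jensen's inequality give, for every $x\in I$,
$$\begin{aligned}
\exp\big\{\lambda[S_n^Z(x)-ES_n^Z(x)]\big\}
&=\exp\int_{x_\alpha}^\infty\sum_{i=1}^n\{u_i(y)-Eu_i(y)\}\,\pi_x(y)\,dy\\
&\le a_2\alpha\int_{a_1/2}^\infty\prod_{i=1}^n\Big\{h(u_i(y))\,e^{-Eu_i(y)}\Big\}\frac{dy}{y^2}=:M_n .
\end{aligned}$$
The positive variable $M_n$ does not depend on $x$. By independence, the inequality $1+z\le e^z$ and (5.2), the product has mean at most $n^C$. Since $\alpha=o(n^2)$, it follows that $EM_n=O(n^{C+2})$.

By Markov's inequality and the Borel-Cantelli lemma, almost surely $M_n\le n^{C+4}$ for all large $n$. Take logarithms, and repeat the argument with $-Z$. This yields
$$\|S_n^Z-ES_n^Z\|_I=O\Big(\frac{\log n}{\lambda}\Big)=O\Big(r_n+q_n\frac{\log n}{\log\alpha}\Big)\quad a.s.$$
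If $\alpha\ge n^{1/4}$, the last term is at most $4q_n$. Otherwise $\alpha q_n\le n^{-1/8}$, and the last term is $O(\alpha^{-1})$. This proves the second claim.

For $Z=1$, take $\lambda=\log n/r_n$. Then $|u_i|\le C_0r_n\le1$ for large $n$, and the same argument with $h(u)=1+u+u^2$ gives the bound $O(\log n/\lambda)=O(r_n)$. $\square$

**Proof of Theorem 3.1.** By Lemma 5.1(a) and (b), $E\hat f_n(x)\to f(x)$ and $\operatorname{Var}\hat f_n(x)=O(\sqrt\alpha/n)$. Thus $\hat f_n(x)\to_pf(x)$.

The conditional bias is $S_n^Z(x)/\hat f_n(x)$ with $Z=m(X)-m(x)$. Lemma 5.1(a), applied to $l=fm-m(x)f$, gives
$$ES_n^Z(x)=\frac{f(x)b(x)}\alpha+o\Big(\frac1\alpha\Big).$$
Choose a compact interval $J$, with $x$ in its interior, on which $f>0$. Then $m=(fm)/f$ is Lipschitz on $J$. By (5.1) and (2.1),
$$\operatorname{Var}S_n^{Z1\{X\in J\}}(x)\le\frac{C\sqrt\alpha}{n}E(T-x)^2=O\Big(\frac1{n\sqrt\alpha}\Big).$$
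Lemma 5.1(c) now gives $S_n^Z(x)-ES_n^Z(x)=O_p\big((n\sqrt\alpha)^{-1/2}+\alpha^{-2}\big)$, and (3.1) follows.

The conditional variance is $(\sqrt\alpha/n)\,\overline W/\hat f_n^2(x)$, where $\overline W$ is the average of $W_i=\alpha^{-1/2}K_\alpha^2(x,X_i)\sigma^2(X_i)$. Lemma 5.1(b) gives $EW_1\to f^2(x)v(x)$. By (5.1), $0\le W_1\le C\sqrt\alpha$, so $\operatorname{Var}\overline W\le C\sqrt\alpha\,EW_1/n\to0$. This proves (3.2). $\square$

**Proof of Theorems 3.2 and 3.3.** Take $Z=1$ and $p=3$ for Theorem 3.2, and $Z=\varepsilon$ for Theorem 3.3. Put $\xi=K_\alpha(x,X)Z$ and $g_k(t)=f(t)E(|Z|^k|X=t)$ for $k=2,p$. Then $E\xi=O(1)$. By Lemma 5.1(b) and (5.1),
$$\operatorname{Var}\xi\sim\frac{\sqrt\alpha\,g_2(x)}{2x\sqrt\pi},\qquad E|\xi|^p\le C\alpha^{(p-2)/2}\int_0^\infty K_\alpha^2(x,t)g_p(t)\,dt=O(\alpha^{(p-1)/2}).$$
Therefore
$$\frac{nE|\xi-E\xi|^p}{(n\operatorname{Var}\xi)^{p/2}}=O\Big(\Big(\frac{\sqrt\alpha}n\Big)^{p/2-1}\Big)\to0 .$$
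By Lyapunov's theorem, $(\operatorname{Var}\xi/n)^{-1/2}\{S_n^Z(x)-ES_n^Z(x)\}\to_dN(0,1)$. Since $\hat m_n(x)-E(\hat m_n(x)|\mathbf X)=S_n^\varepsilon(x)/\hat f_n(x)$ and $\hat f_n(x)\to_pf(x)$, the first assertion of each theorem follows.

Both normalizing factors are constant multiples of $\tau_n=\sqrt n\,\alpha^{-1/4}$. If $n=O(\alpha^{5/2})$, then $\tau_n/\alpha$ is bounded. Also $\tau_n(n\sqrt\alpha)^{-1/2}=\alpha^{-1/2}\to0$. So Lemma 5.1(a) with $l=f$ gives (3.3), and (3.1) gives (3.4). $\square$

**Proof of Theorem 3.4.** Lemma 5.1(a) gives $\|E\hat f_n-f\|_I=O(\alpha^{-1})$. Add the first bound of Lemma 5.2. $\square$

**Proof of Theorem 3.5.** Choose a compact interval $J\subset(0,\infty)$, containing $I$ in its interior, on which $f>0$. Then $m$ is bounded on $J$, so by (A4) Lemma 5.2 applies to $Z=Y1\{X\in J\}$. Combining this with Lemma 5.1(c), and with Lemma 5.1(a) for $l=fm$, we obtain
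$$\|S_n^Y-fm\|_I=O(\alpha^{-1}+r_n+q_n)\quad a.s.$$
The theorem now follows from Theorem 3.4, the fact that $\min_If>0$, and
$$\hat m_n-m=\frac{(S_n^Y-fm)-m(\hat f_n-f)}{\hat f_n}.\qquad\square$$

This completes the proofs of the five theorems. Only the counterexamples remain.

**Proof of Proposition 4.1.** We prove the "only if" parts. Unless stated otherwise, $X$ has density $f_0(t)=e^{-t}$, $m=0$, and $\varepsilon$ is a fair random sign independent of $X$.

*Part (i).* Suppose $\tau_n/\alpha$ is unbounded. Let $\mathcal B$ be the Banach space of functions $l\in C^2(\mathbb R)$ that vanish outside $[x/2,2x]$ and satisfy $l(x)=0=\int l$, with norm $\|l''\|_\infty$. Given numbers $c_n\to1$, define bounded linear functionals
$$\Lambda_n(l)=\tau_n\Big\{El(T)-\frac{c_nx^2l''(x)}{2(\alpha-1)}\Big\}.$$
Fix $l_0\in\mathcal B$ with $l_0''(x)\neq0$. For $0<s\le1$, the functions $s^2l_0(x+(t-x)/s)$ lie in $\mathcal B$ and have the same norm and the same second derivative at $x$. They tend uniformly to $0$ as $s\downarrow0$. Hence $\|\Lambda_n\|\ge c\tau_n/\alpha$ for large $n$. By the uniform boundedness principle, $\Lambda_n(l)$ is unbounded for some $l\in\mathcal B$.

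For the density estimate, take $c_n=1$ and scale $l$ so that $f_0+l>0$. By Theorem 3.2, (3.3) forces
$$\tau_n\Big\{Ef(T)-f(x)-\frac{x^2f''(x)}{2(\alpha-1)}\Big\}\to0 .$$
The values of this expression for $f_0+l$ and $f_0$ differ by $\Lambda_n(l)$. So (3.3) fails for at least one of these two densities.

For regression, take $c_n=Ef_0(T)/f_0(x)$, choose $l$ accordingly, and let $m=l/f_0$. Then $m(x)=0$ and $b(x)=x^2l''(x)/\{2f_0(x)\}$. The variable $\tau_n\hat f_n(x)\{\hat m_n(x)-b(x)/(\alpha-1)\}$ has mean $\Lambda_n(l)$. Its variance is bounded, by Lemma 5.1(b) and the boundedness of $Y$. It is therefore not bounded in probability, and (3.4) fails.

*Parts (ii) and (iii) when $\alpha r_n$ is unbounded.* Pass to a subsequence on which $\alpha r_n\to\infty$; then eventually $\alpha\ge n^{1/3}$. Take $Z=1$ for (ii) and $Z=\varepsilon$ for (iii). By Lemma 5.1(a), Theorem 3.4 and $S_n^\varepsilon=\hat m_n\hat f_n$, the bound (4.1) or (4.2) would give $\|S_n^Z-ES_n^Z\|_I=o(r_n)$ a.s. along this subsequence. We exclude this by a change of measure of the kind used by Khas'minskii (1978).

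Choose $N\ge cn^{1/6}$ disjoint intervals $I_j\subset I$ with centres $x_j$ and length $\Delta=4a_2/\sqrt{\alpha-1}$. By (2.1) and Chebyshev's inequality, $\int_{I_j}K_\alpha(x_j,t)\,dt\ge3/4$. Put
$$\zeta_j=Z1\{X\in I_j\},\qquad \psi_j=\eta r_n(\zeta_j-E\zeta_j),\qquad L_j=\prod_{i=1}^n\{1+\psi_j(X_i,Y_i)\}.$$
Fix $\eta>0$ so small that $nE\psi_j^2\le n\eta^2r_n^2\Delta\le\frac17\log n$. For large $n$ we have $|\psi_j|\le1$, so $dP_j=L_j\,dP$ is a probability under which the $n$ observations are i.i.d.

For $j\ne k$ we have $E\psi_j\psi_k\le0$, so $EL_jL_k\le1$, while $EL_j^2\le n^{1/7}$. The average $\overline L$ of the $L_j$ thus satisfies $E(\overline L-1)^2\le n^{1/7}/N\to0$.

Under $P_j$, the mean of $S_n^Z(x_j)$ exceeds its mean under $P$ by
$$E\{K_\alpha(x_j,X)Z\psi_j\}\ge\eta r_n\big(\tfrac34e^{-a_2}-\Delta\big)\ge2\gamma r_n,\qquad\gamma=\tfrac14\eta e^{-a_2},$$
for large $n$. Its variance under $P_j$ is at most $C\sqrt\alpha/n=Cr_n^2/\log n$. So the event $A_n=\{\|S_n^Z-ES_n^Z\|_I\le\gamma r_n\}$ has $P_j(A_n)\le C/\log n$ for every $j$. Consequently
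$$P(A_n)\le\frac1N\sum_{j=1}^NP_j(A_n)+E|\overline L-1|\to0,$$
which is the required contradiction.

*Part (iii) when $\alpha r_n$ is bounded and $\alpha q_n$ is not.* Here (4.2) and Theorem 3.4 would give $\alpha\|S_n^\varepsilon\|_I=O(1)$ a.s. Choose increasing $n_k\ge3^k$ such that $\alpha_nq_n\ge4^k$ at $n=n_k$. Let $\varepsilon$ be symmetric and independent of $X$. Let the law of $|\varepsilon|$ put mass $1/n_k$ at $z_k=2^{-k}n_k^{1/p}$ for each $k\ge1$, and the remaining mass at $1$. Then $E|\varepsilon|^p\le1+\sum_k2^{-kp}<\infty$, so (A1)–(A4) hold.

Let $n=n_k$. With probability at least $1-e^{-P(X\in I)}$, some $i\le n$ has $X_i\in I$ and $|\varepsilon_i|=z_k$. Take the first such $i$, and condition on everything except the sign of $\varepsilon_i$. For at least one of the two equally likely signs,
$$|S_n^\varepsilon(X_i)|\ge\frac{K_\alpha(X_i,X_i)z_k}{n}=\frac{\kappa_\alpha z_k}{nX_i}\ge c\,2^{-k}q_n\ge\frac{c\,2^k}{\alpha}.$$
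Thus $\alpha\|S_n^\varepsilon\|_I$ is not bounded in probability, and (4.2) fails. $\square$

## References

Abel, U., and Ivan, M. (2003), "Asymptotic approximation of functions and their derivatives by Müller's Gamma operators," *Results in Mathematics*, 43, 1–12.

Bouezmarni, T., and Scaillet, O. (2005), "Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data," *Econometric Theory*, 21, 390–412.

Catoni, O. (2012), "Challenging the empirical mean and empirical variance: a deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Catoni, O., and Giulini, I. (2017), "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv:1712.02747.

Chen, S.X. (2000), "Probability density function estimation using gamma kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

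Diaconis, P., and Zabell, S. (1991), "Closed form summation for classical distributions: variations on a theme of de Moivre," *Statistical Science*, 6, 284–302.

Einmahl, U., and Mason, D.M. (2005), "Uniform in bandwidth consistency of kernel-type function estimators," *The Annals of Statistics*, 33, 1380–1403.

Fuk, D.Kh., and Nagaev, S.V. (1971), "Probability inequalities for sums of independent random variables," *Theory of Probability and Its Applications*, 16, 643–660.

Funke, B., and Hirukawa, M. (2025), "On uniform consistency of nonparametric estimators smoothed by the gamma kernel," *Annals of the Institute of Statistical Mathematics*, 77.

Giné, E., and Guillou, A. (2002), "Rates of strong uniform consistency for multivariate kernel density estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38, 907–921.

Hansen, B.E. (2008), "Uniform convergence rates for kernel estimation with dependent data," *Econometric Theory*, 24, 726–748.

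Khas'minskii, R.Z. (1978), "A lower bound on the risks of non-parametric estimates of densities in the uniform metric," *Theory of Probability and Its Applications*, 23, 794–798.

Koul, H.L., and Song, W. (2013), "Large sample results for varying kernel regression estimates," *Journal of Nonparametric Statistics*, 25, 829–853.

Lupaş, A., and Müller, M.W. (1967), "Approximationseigenschaften der Gammaoperatoren," *Mathematische Zeitschrift*, 98, 208–226.

Mnatsakanov, R., and Sarkisian, K. (2012), "Varying kernel density estimation on $\mathbb R_+$," *Statistics & Probability Letters*, 82, 1337–1345.

Portier, F. (2026), "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719.

Shi, J., and Song, W. (2016), "Asymptotic results in gamma kernel regression," *Communications in Statistics – Theory and Methods*, 45, 3489–3509.
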